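\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}
\title{A Short Convergence Proof for Inexact Proximal Point and Tseng
Algorithms with Nonsummable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le, Mordukhovich and Th\'era estimated how closely the Tikhonov-regularized
proximal point algorithm approaches the zeros of a maximally monotone operator
when its errors are merely {\it bounded}. We derive their estimate, with the
same constant, by using one fact twice: if two vectors have a nonnegative inner
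product, then neither is longer than their sum. The proof has no auxiliary
sequence and quotes nothing except Minty's theorem, which is already needed to
define the algorithm. We also give a short proof of their companion theorem on
Tseng's algorithm, with a wider range of stepsizes and the best possible
coefficient of the error level.
\end{abstract}

\section{Introduction and Motivations}

Let $A:\Hs\rightrightarrows\Hs$ be a {\it maximally monotone} operator on a real
Hilbert space, and suppose that the {\it monotone inclusion}
\begin{equation}\label{main}
0\in Ax
\end{equation}
has a nonempty solution set $S$. Rockafellar \cite{Rock} showed that the
proximal point algorithm for \eqref{main} tolerates summable errors. Errors that
are only bounded were studied by Zaslavski \cite{Zas} and, more recently, by Le,
Mordukhovich and Th\'era \cite{LMT}. The {\it Inexact Proximal Point Algorithm}
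(\textbf{IPPA}) of \cite{LMT} starts at any $x_0\in\Hs$ and reads
\begin{equation}\label{ippa}
x_{k+1}=(I+\gamma\widetilde A)^{-1}x_k+y_{k+1},\qquad
\widetilde A:=A+\epsilon I,\qquad \|y_{k+1}\|\le\delta,
\end{equation}
where $\gamma,\epsilon,\delta>0$. Their main result \cite[Theorem~3]{LMT} states
that, if $A^{-1}$ is {\it R-continuous} at $0$ with modulus $\rho$, then
\begin{equation}\label{goal}
\limsup_{k\to\infty}d(x_k,S)\le\delta(1+\gamma^{-1}\epsilon^{-1})+\rho(\epsilon a),
\end{equation}
where $a:=\inf_{s\in S}\|s\|$ is the norm of the least-norm solution. It is
tacitly assumed there that R-continuity is invoked within its radius. We make
this assumption explicit, because \eqref{goal} is false without it; see
Remark~\ref{rm1}(ii).

The proof in \cite{LMT} passes to the auxiliary sequence $x_k-y_k$ and compares
it with the zero $x^*$ of $\widetilde A$. It splits each resolvent step into two
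differences, bounds them by the contraction theorem for resolvents of strongly
monotone operators, sums the accumulated errors, and transfers the outcome back
to $x_k$. The bound $\|x^*\|\le a$ is imported from \cite{Le}. The later
extension to monotone pairs \cite[Theorem~4]{LMT2} uses the same auxiliary
sequence.

Our {\it first goal} is a direct proof of \eqref{goal}. We keep from
\cite{Le,LMT} the reference point $x^*$ and the way R-continuity is applied to
it. Both quoted estimates are then read off from a single monotonicity
inequality, and the auxiliary sequence disappears. The tools are classical.
Expressing monotonicity as a norm inequality goes back to Minty \cite{Minty} and
Kato \cite{Kato}, and the scalar recursion that ends the proof is familiar from
the round-off analysis of contractions; see Ostrowski \cite{Ost}. What we
contribute here is the shorter argument.

Our {\it second goal} is the corresponding result \cite[Theorem~5]{LMT} on the
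{\it Inexact Tseng Algorithm} (\textbf{ITA}) for $0\in Ax+Bx$, where $B$ is
monotone and $L$-Lipschitz. By completing one square, we relax the stepsize
condition $\gamma^2L^2\le1-2\gamma\epsilon$ to $\gamma L<1$ and obtain the
optimal coefficient of $\delta$.

Section~\ref{s2} fixes the notation. Section~\ref{s3} contains the proof of
\eqref{goal}, Section~\ref{s4} treats \textbf{ITA}, and Section~\ref{s5} closes
with a question.

\section{Preliminaries from Nonlinear Analysis}\label{s2}

We write $\ball$ for the closed unit ball of $\Hs$, $d(x,S)$ for the distance
from $x$ to $S$, and $\zer F:=F^{-1}(0)$. An operator
$F:\Hs\rightrightarrows\Hs$ is {\it monotone} if $\langle p-p',q-q'\rangle\ge0$
whenever $q\in Fp$ and $q'\in Fp'$. It is {\it maximally monotone} if, in
addition, it has no proper monotone extension.

{\it Minty's theorem} \cite{Minty} says that, for maximally monotone $F$ and
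$\lambda>0$, the {\it resolvent} $J_{\lambda F}:=(I+\lambda F)^{-1}$ is
single-valued and defined on all of $\Hs$. Since $I+\gamma\widetilde A$ is a
positive multiple of $I+\frac{\gamma}{1+\gamma\epsilon}A$, the iteration
\eqref{ippa} is well defined. The theorem also provides the {\it Tikhonov point}
$x^*:=J_{\epsilon^{-1}F}(0)$ of $F$, which is characterized by
\[
-\epsilon x^*\in Fx^*.
\]

\begin{definition}[\cite{Le,LMT}]
The mapping $F^{-1}$, with $\zer F\ne\varnothing$, is {\sc R-continuous} at $0$
with {\sc modulus} $\rho$ and {\sc radius} $\sigma\in(0,\infty]$ if
$\rho:\R_+\to\R_+$ is nondecreasing, $\lim_{r\downarrow0}\rho(r)=\rho(0)=0$, and
\begin{equation}\label{rc}
F^{-1}(w)\subset\zer F+\rho(\|w\|)\ball\quad\mbox{whenever }\|w\|\le\sigma.
\end{equation}
\end{definition}

The fact mentioned in the abstract follows by expanding $\|h+g\|^2$:
\begin{equation}\label{acute}
\langle h,g\rangle\ge0\quad\Longrightarrow\quad\|h\|\le\|h+g\|.
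\end{equation}

\section{Convergence of \textbf{IPPA}}\label{s3}

We prove \eqref{goal} in a form that bounds every iterate.

\begin{theorem}\label{thm:ippa}
Let $A$ be maximally monotone with $S:=\zer A\ne\varnothing$, and let $A^{-1}$
be R-continuous at $0$ with modulus $\rho$ and radius $\sigma$. Fix
$\gamma,\epsilon,\delta>0$ and put $a:=\inf_{s\in S}\|s\|$. Suppose that the
Tikhonov point $x^*$ of $A$ satisfies $\epsilon\|x^*\|\le\sigma$, which is
automatic if $\epsilon a\le\sigma$. Then every sequence \eqref{ippa} satisfies
\begin{equation}\label{est}
d(x_k,S)\le\frac{\|x_0-x^*\|}{(1+\gamma\epsilon)^k}
+\delta(1+\gamma^{-1}\epsilon^{-1})+\rho(\epsilon a)\quad\mbox{for all }k\ge0.
\end{equation}
In particular, \eqref{goal} holds, and for $\delta=\epsilon^2$ we have
\[
\limsup_{k\to\infty}d(x_k,S)\le\epsilon^2+\gamma^{-1}\epsilon+\rho(\epsilon a)
\to0\quad\mbox{as }\epsilon\to0.
\]
\end{theorem}

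\begin{proof}
Let $s\in S$ and $p:=J_{\gamma\widetilde A}x_k$, so that
$x_k=(1+\gamma\epsilon)p+\gamma q$ for some $q\in Ap$. Write
\begin{equation}\label{sums}
s=x^*+(s-x^*),\qquad
x_k-x^*=(1+\gamma\epsilon)(p-x^*)+\gamma(q+\epsilon x^*).
\end{equation}
The graph of $A$ contains $(x^*,-\epsilon x^*)$, $(s,0)$ and $(p,q)$. By
monotonicity, the two summands on each right-hand side have a nonnegative inner
product, and \eqref{acute} gives
\[
\|x^*\|\le\|s\|,\qquad (1+\gamma\epsilon)\|p-x^*\|\le\|x_k-x^*\|.
\]
The first inequality yields $\|x^*\|\le a$, so $d(x^*,S)\le\rho(\epsilon a)$ by
\eqref{rc} with $w=-\epsilon x^*$. Put $r:=\delta(1+\gamma^{-1}\epsilon^{-1})$,
so that $r-\delta=r/(1+\gamma\epsilon)$. Since $\|x_{k+1}-p\|\le\delta$, the
second inequality yields
\[
\|x_{k+1}-x^*\|-r\le\frac{\|x_k-x^*\|-r}{1+\gamma\epsilon}.
\]
Hence $\|x_k-x^*\|\le(1+\gamma\epsilon)^{-k}\|x_0-x^*\|+r$, and adding
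$d(x^*,S)$ gives \eqref{est}.
\end{proof}

\begin{remark}\label{rm1}
{\bf(i)} The bound $\|x^*\|\le a$ is well known; see \cite{Le} and
\cite[Lemma~3]{LMT2}. Its derivation above does not involve $\sigma$. Thus the
condition $\epsilon\|x^*\|\le\sigma$ holds for all sufficiently small
$\epsilon$, and for all $\epsilon$ if $\sigma=\infty$.

{\bf(ii)} This condition is exactly what the proof in \cite{LMT} needs in order
to apply \eqref{rc} at $w=-\epsilon x^*$, and no proof can dispense with it.
Indeed, take $A=\partial|\cdot-1|$ on $\R$. Then $S=\{1\}$, $a=1$, and
$A^{-1}(w)=\{1\}$ for $|w|<1$, so \eqref{rc} holds with $\sigma=1/2$ and
$\rho(t)=t/8$. For $\gamma=1$ and $\epsilon=2$, the constant sequence $x_k=1/2$
satisfies \eqref{ippa} with zero errors. Its distance to $S$ is $1/2$, which
exceeds the right-hand side $3\delta/2+1/4$ of \eqref{goal} if $\delta<1/6$.

{\bf(iii)} For arbitrary $\epsilon>0$, estimate \eqref{est} remains true with
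$a$ in place of $\rho(\epsilon a)$. To see this, apply \eqref{acute} to the
other summand of the first sum in \eqref{sums}, which gives
$\|s-x^*\|\le\|s\|$.
\end{remark}

\section{Convergence of \textbf{ITA}}\label{s4}

We turn to the {\it composite inclusion} $0\in Ax+Bx$, where $A$ is maximally
monotone and $B:\Hs\to\Hs$ is maximally monotone and $L$-Lipschitz. A sum of two
maximally monotone operators, one of which has full domain, is maximally
monotone \cite[Corollary~25.5]{BC}. Hence $A+B$ has a Tikhonov point, which is
denoted by $x^*$ throughout this section. One exact step $x\mapsto Tx$ of Tseng's
method \cite{Tseng} for $\widetilde A+B$ is
\begin{equation}\label{T}
y:=J_{\gamma\widetilde A}(x-\gamma Bx),\qquad Tx:=y+\gamma(Bx-By).
\end{equation}
As in \cite{LMT}, we write \textbf{ITA} in the form
\begin{equation}\label{ita}
x_{k+1}=Tx_k+t_{k+1},\qquad\|t_{k+1}\|\le\delta.
\end{equation}
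This covers errors in the resolvent: replacing $y$ by $y+z$ changes $Tx$ by at
most $(1+\gamma L)\|z\|$. The next lemma takes over the role of the second sum
in \eqref{sums}.

\begin{lemma}\label{lem}
Let $\theta:=\gamma L<1$ and $\mu:=\gamma\epsilon$. Then for all $x\in\Hs$,
\[
\|Tx-x^*\|\le\kappa\|x-x^*\|,\qquad\mbox{where }\;
\kappa:=\frac{1-\theta+\theta\mu}{1-\theta+\mu}<1.
\]
\end{lemma}

\begin{proof}
We may assume $L>0$, since the case $L=0$ follows by letting $L\downarrow0$. Put
$u:=x-x^*$, $v:=y-x^*$ and $p:=Tx-x^*$. By \eqref{T} we have
$x-Tx-\mu y\in\gamma(A+B)y$, while $-\mu x^*\in\gamma(A+B)x^*$. The monotonicity
of $A+B$ and the Lipschitz property of $B$ give
\begin{equation}\label{two}
\mu\|v\|^2\le\langle u-p,v\rangle,\qquad\|p-v\|^2\le\theta^2\|u-v\|^2.
\end{equation}
Add $2\theta$ times the first inequality to the second, and complete the square
in $v$. With $c:=1-\theta^2+2\theta\mu>0$, this gives
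\[
\|p\|^2-\theta^2\|u\|^2\le2(1-\theta)\langle p+\theta u,v\rangle-c\|v\|^2
\le\frac{(1-\theta)^2}{c}\bigl(\|p\|+\theta\|u\|\bigr)^2.
\]
If $p=0$, there is nothing to prove. Otherwise we cancel $\|p\|+\theta\|u\|$ and
obtain
\[
\bigl(c-(1-\theta)^2\bigr)\|p\|\le\theta\bigl(c+(1-\theta)^2\bigr)\|u\|,
\]
that is, $2\theta(1-\theta+\mu)\|p\|\le2\theta(1-\theta+\theta\mu)\|u\|$.
\end{proof}

\begin{theorem}\label{thm:ita}
Let $A$ and $B$ be as above, with $S:=\zer(A+B)\ne\varnothing$ and
$a:=\inf_{s\in S}\|s\|$. Let $(A+B)^{-1}$ be R-continuous at $0$ with modulus
$\rho$ and radius $\sigma$. Suppose that $\epsilon\|x^*\|\le\sigma$, which is
automatic if $\epsilon a\le\sigma$. If $\gamma L<1$, then every sequence
\eqref{ita} satisfies
\begin{equation}\label{est2}
\limsup_{k\to\infty}d(x_k,S)\le
\delta\Bigl(\frac1{1-\gamma L}+\frac1{\gamma\epsilon}\Bigr)+\rho(\epsilon a).
\end{equation}
If $\gamma^2L^2\le1-2\gamma\epsilon$, the right-hand side is at most
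$2\delta\gamma^{-1}\epsilon^{-1}+\rho(\epsilon a)$. For fixed $\gamma$ and
$\delta=\epsilon^2$, it tends to $0$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
The first sum in \eqref{sums}, used for $A+B$, gives $\|x^*\|\le a$, and so
$d(x^*,S)\le\rho(\epsilon a)$ by \eqref{rc}. Put
$r:=\frac{\delta}{1-\kappa}=\delta\bigl(\frac1{1-\theta}+\frac1\mu\bigr)$. By
Lemma~\ref{lem},
\[
\|x_{k+1}-x^*\|-r\le\kappa\bigl(\|x_k-x^*\|-r\bigr).
\]
Hence $d(x_k,S)\le\kappa^k\|x_0-x^*\|+r+\rho(\epsilon a)$, which proves
\eqref{est2} and the last assertion. If $\theta^2\le1-2\mu$, then
$\theta\le1-\mu$, and therefore $r\le2\delta/\mu$.
\end{proof}

\begin{remark}\label{rm2}
{\bf(i)} Theorem~\ref{thm:ita} implies \cite[Theorem~5]{LMT}, where the bound is
$\delta(1+2\gamma^{-1}\epsilon^{-1})+\rho(\epsilon a)$. That bound is displayed
there for $d(x_k,S)$, but its proof shows that the upper limit is meant.

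{\bf(ii)} The inequalities \eqref{two} are standard. They reflect the
observation of Solodov and Svaiter \cite{SS} that Tseng's step is a proximal
extragradient step with a relative error; see \cite{AMS} for linear rates in
that framework. The proofs of \cite[Lemma~4]{LMT} and \cite[Theorem~4]{LTPV}
combine them with weight $2$, and our gain comes from the weight $2\theta$.
Tuning such weights is a familiar idea in performance estimation; see, e.g.,
\cite{BTB}.

{\bf(iii)} The coefficient of $\delta$ in \eqref{est2} is {\it optimal} for all
admissible $\gamma,\epsilon,L$. On $\R$, take $\eta>0$ and
\[
b:=\frac{\delta}{\gamma(\epsilon+\eta)},\qquad Ax:=\eta x,\qquad
Bx:=L\max\{x-b,0\},\qquad x_0:=b+\frac{\delta}{1-\gamma L}.
\]
Then $S=\{0\}$, $a=0$, and $(A+B)^{-1}$ is Lipschitz. Since
$x_0-\gamma Bx_0=b+\delta$, formula \eqref{T} gives $y=b$ and
$Tx_0=x_0-\delta$. With $t_k\equiv\delta$ we thus have $d(x_k,S)=x_0$ for all
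$k$, and $x_0$ tends to the right-hand side of \eqref{est2} as
$\eta\downarrow0$. The case $L=0$ shows that the coefficient in \eqref{goal} is
optimal as well.
\end{remark}

\section{Concluding Remarks and Future Research}\label{s5}

The stability of \textbf{IPPA} under bounded errors comes down to the two
decompositions \eqref{sums}. The first locates the Tikhonov point, and the
second draws the iterates toward it. For \textbf{ITA}, a completed square
replaces the second decomposition, and the resulting bound \eqref{est2} reduces
to \eqref{goal} when $L=0$.

The example in Remark~\ref{rm2}(iii) has $a=0$, so it says nothing about the
term $\rho(\epsilon a)$. It would be interesting to find the exact worst-case
value of $\limsup_k d(x_k,S)$ for a prescribed $a>0$ and a prescribed modulus
$\rho$.

\end{document}
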